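# Learning from Disagreement in Distributed Parameter Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents who estimate a parameter by geometrically averaging their beliefs reach a consensus that can be far less accurate than the centralized estimator. We ask how much of the missing information survives in their disagreement. For smooth log-concave likelihoods on a fixed, strongly connected network, we construct an estimator from the exact belief histories of any set of agents and compute its asymptotic covariance. The estimator uses no knowledge of the network or the observation models. Its covariance never exceeds that of the consensus, and can be smaller by a factor proportional to the number of agents. In linear Gaussian models no estimator does better in the local minimax sense, provided that the priors are not known exactly or the weights are generic. For generic weights and information matrices of given ranks, we prove that the estimator is as efficient as the centralized one if and only if a maximum-flow condition holds. Finally, a single agent can pass the precision available in its own neighborhood to all the others, without any change in their update rules.**

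## I. Introduction

A network that averages opinions gives some of its members more influence than others, whatever the quality of their data. Rahnama Rad and Tahbaz-Salehi [1] computed the statistical cost of this imbalance. In their model, agents who cannot identify a parameter alone repeatedly combine new likelihoods with a geometric mean of their neighbors' beliefs. The modes of the beliefs are consistent, but they weight each agent's data by its entry in the stationary distribution of the weight matrix. They are efficient when that matrix is doubly stochastic, and in general they are not.

This paper asks whether the information missing from the modes has actually been lost. Suppose that the agents keep their update rule, and that an observer, who may be one of them, records the beliefs of a set $S$ of agents. How well can the observer estimate the parameter? Watching a second agent may seem useless, since log-beliefs grow linearly in time while their differences stay bounded in probability. However, the *running sums* of these differences are of the same order as the log-beliefs themselves, and they weight the data differently.

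We show that these sums yield an estimator with asymptotic covariance $\mathcal J_S^{-1}$, for an explicit matrix $\mathcal J_S$. The observer needs to know neither the weights, nor the number of agents, nor their models. An agent who watches its own neighborhood can also steer every other agent's mode to this covariance. Conversely, in linear Gaussian models, an observer who knows the weights and the models cannot improve on $\mathcal J_S^{-1}$. This holds for all weights if the priors are slightly uncertain, and for almost all weights if they are known.

We then determine when $\mathcal J_S$ equals the centralized Fisher information. It suffices that $S$ contain every agent whose column of the weight matrix does not sum to one. If every agent has nonsingular information, this is also necessary. Local identification problems open a second route to efficiency. Let the parameter have dimension $d$, let each agent supply as many units of flow as the rank of its information matrix, and let each agent carry at most $d$ units. If a maximum flow into $S$ leaves $\Delta$ units undelivered, then for generic weights and information matrices the lost information has rank exactly $\min\{d,\Delta\}$.

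Our work is related to the literature on efficient distributed inference. Wu and Uribe [2] prove Bernstein–von Mises theorems for the same update with symmetric weights, and Kar and Moura [3] design efficient recursions for undirected networks. Losses on directed networks are studied in [4], [5]. The usual remedies change the protocol of every agent, by redesigning the weights [4], using out-degrees [6], or computing the stationary distribution through additional messages [7]. We take the protocol as given. To our knowledge, the precision attainable from its belief histories has not been determined before.

Three works are closer to ours. Mueller-Frank [8] shows that one Bayesian among averaging agents generically suffices for perfect aggregation when each agent receives information once. With recurring Gaussian signals, our results show that one sophisticated agent generically suffices only under the flow condition. Sundaram and Hadjicostis [9] characterize by disjoint paths when scalar streams can be reconstructed from a known linear iteration. We also treat the case where reconstruction is impossible, give the exact information that remains, and attain it without knowing the iteration. Koskela and Kulkarni [10] express the privacy loss of partially observed Gaussian gossip through a finite-horizon projection, and obtain its asymptotics for one observed node and symmetric weights. In that case the mode is already efficient.

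Several of our tools are classical. The estimator is a one-step version of the generalized method of moments [11]. Integrated disagreement appears in proportional-integral consensus filters [12], and the invisible perturbations in our lower bound are zero dynamics, as in [13]. The link between generic rank and disjoint paths goes back to [14], [15], and the tensor representation of matroid union is familiar from rigidity theory [16].

Section II sets up the model and the estimator, and Section III derives its limiting distribution. Section IV gives the lower bound, Section V relates efficiency to the network, and Section VI concludes.

## II. The Model

### A. Agents and Observations

The agents $N=\{1,\dots,n\}$ wish to estimate a point $\theta^*$ in an open convex set $\Theta\subseteq\mathbb R^d$. At each time $t\ge1$, agent $j$ draws a signal $s_t^j$ with density $\ell_j(\cdot|\theta^*)$, independently across agents and times. We write $\psi_{j,t}(\theta)=\log\ell_j(s_t^j|\theta)$, and use a prime for transposition. The following conditions hold throughout.

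- (A1) $\psi_{j,t}$ is measurable in the signal, and is concave and twice continuously differentiable in $\theta$.
- (A2) At $\theta^*$, $\mathbb E\nabla\psi_{j,t}=0$ and $\mathbb E[\nabla\psi_{j,t}\nabla\psi_{j,t}']=-\mathbb E\nabla^2\psi_{j,t}\triangleq\mathcal I_j$.
- (A3) At $\theta^*$, $\mathbb E\|\nabla\psi_{j,t}\|^4$ and $\mathbb E\|\nabla^2\psi_{j,t}\|^2$ are finite.
- (A4) On a ball $\mathcal B$ around $\theta^*$, $\|\nabla^2\psi_{j,t}(\theta)-\nabla^2\psi_{j,t}(\theta^*)\|\le\beta_j(s_t^j)\|\theta-\theta^*\|$, where $\mathbb E\beta_j^2<\infty$.

Conditions (A3) and (A4) ask somewhat more than [1], because our observer must estimate a covariance matrix that may be singular. The individual information matrices $\mathcal I_j$ may be singular or zero. We require identifiability only of the group.

*Assumption (GI):* The centralized information $\mathcal I_c=\sum_j\mathcal I_j$ is positive definite.

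Factor $\mathcal I_j=A_j'A_j$ with $A_j\in\mathbb R^{r_j\times d}$, and stack the factors into $A\in\mathbb R^{R\times d}$, where $R=\sum_jr_j$. We call the rows $a_e'$ of $A$ *measurements*, and denote the owner of measurement $e$ by $j(e)$. Note that $\mathcal I_c=A'A$.

### B. Network Structure

A directed graph $G$ has an edge from $k$ to $j$ when $j$ hears $k$. The set of agents heard by $j$ is $N_j$.

*Assumption (C):* The graph $G$ is strongly connected.

Let $\mathcal W$ be the set of stochastic matrices $W$ with $w_{jk}>0$ exactly when $k\in N_j\cup\{j\}$. The edge weights identify $\mathcal W$ with an open polytope, and "almost every" refers to Lebesgue measure. For $W\in\mathcal W$, put $L=I-W$. The powers $W^t$ converge geometrically to $\mathbf 1z'$, where $z$ is the positive stationary distribution. Every proper principal submatrix of $L$ is invertible.

Assumptions (GI) and (C) are in force in all of our results.

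### C. Belief Dynamics and the Observer

As in [1], the vector of log-beliefs evolves by

$$\nu_t(\theta)=W\nu_{t-1}(\theta)+\psi_t(\theta).\tag{1}$$

We omit normalizing constants, which play no role. A common weight on the likelihoods, allowed in [1], only rescales the log-beliefs. The log-priors $\nu_{j,0}$ are deterministic and satisfy (A1) and (A4), and we set $\psi_0=\nu_0$. By [1, Theorem 2], the mode $\hat\theta_{i,t}$ of $\nu_{i,t}$ has asymptotic covariance

$$\mathrm{Avar}=\Big[\sum_jz_j\mathcal I_j\Big]^{-1}\Big[\sum_jz_j^2\mathcal I_j\Big]\Big[\sum_jz_j\mathcal I_j\Big]^{-1}.$$

The observer sees the functions $\nu_{k,\tau}$ for $\tau\le t$ and $k\in S$, where $|S|=m\ge1$. It picks any $i\in S$ and forms

$$F_{i,t}=\nu_{i,t},\qquad F_{k,t}=\sum_{\tau=0}^t(\nu_{k,\tau}-\nu_{i,\tau})\quad(k\in S\setminus\{i\}).$$

Stack their gradients into $\nabla F_t\in\mathbb R^{md}$ and their Hessians into $\nabla^2F_t\in\mathbb R^{md\times d}$. With $\hat\theta=\hat\theta_{i,t}$ and $b=\lfloor\sqrt t\rfloor$, let

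$$\hat\Gamma=-\frac1t\nabla^2F_t(\hat\theta),\qquad D_l=\nabla F_{lb}(\hat\theta)-\nabla F_{(l-1)b}(\hat\theta),\qquad\hat\Omega=\frac1{b^2}\sum_{l=1}^bD_lD_l'.$$

The observer's estimate is

$$\tilde\theta_t=\hat\theta+\frac1t(\hat C'\hat\Gamma)^{-1}\hat C'\,\nabla F_t(\hat\theta),\qquad\hat C=(\hat\Omega+t^{-1/8}I)^{-1}\hat\Gamma.\tag{2}$$

If there is no unique mode or $\hat C'\hat\Gamma$ is singular, we set $\tilde\theta_t=0$. Every quantity in (2) is computed from the observed beliefs alone.

## III. Asymptotic Normality

This section derives the limiting distribution of (2). We begin with three lemmas. These and all later lemmas are proved in the Appendix.

The first identifies the combinations of likelihoods that $F_t$ accumulates.

*Lemma 1:* We have $F_t=\sum_{\tau=0}^tU_{t-\tau}\psi_\tau$, where the $m\times n$ matrices $U_s$ converge geometrically to a matrix $U$. This limit has rank $m$, its row $i$ is $z'$, its entries are rational functions of $W$, and

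$$\ker U=\{Ly:\ y_S=0\}.\tag{3}$$

Let $u_j$ be column $j$ of $U$, and define

$$\Gamma=\sum_ju_j\otimes\mathcal I_j,\qquad\Omega=\sum_ju_ju_j'\otimes\mathcal I_j,\qquad\mathcal J_S=\Gamma'\Omega^+\Gamma,$$

where $\Omega^+$ is the pseudoinverse. Let $M$ be the $md\times R$ matrix with columns $u_{j(e)}\otimes a_e$, so that $\Gamma=MA$ and $\Omega=MM'$. For $v=(v_1,\dots,v_n)\in\mathbb R^R$, let $\Lambda(v)$ be the $n\times d$ matrix with rows $v_j'A_j$.

*Lemma 2:* We have $\mathcal J_S=A'\Pi A$, where $\Pi$ is the orthogonal projection onto $(\ker M)^\perp$, and

$$\ker M=\{v:\ \Lambda(v)=LY\text{ for some }Y\in\mathbb R^{n\times d}\text{ with }Y_S=0\}.\tag{4}$$

Consequently, $\mathcal J_S$ does not depend on the choice of $i$, is nondecreasing in $S$, and satisfies

$$\mathrm{Avar}^{-1}=\mathcal J_{\{i\}}\preceq\mathcal J_S\preceq\mathcal I_c.$$

The third lemma collects the stochastic estimates. The vectors $\xi_\tau=\sum_ju_j\otimes\nabla\psi_{j,\tau}(\theta^*)$, $\tau\ge1$, are i.i.d. with mean zero and covariance $\Omega$.

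*Lemma 3:* With probability tending to one, the mode $\hat\theta$ exists and is unique. Moreover, $\hat\theta-\theta^*$ and $\hat\Gamma-\Gamma$ are $O_p(t^{-1/2})$, $\hat\Omega-\Omega=O_p(t^{-1/4})$, and

$$\nabla F_t(\hat\theta)=\sum_{\tau=1}^t\xi_\tau-t\,\Gamma(\hat\theta-\theta^*)+O_p(1).\tag{5}$$

*Theorem 1:* For every $W\in\mathcal W$ and every nonempty $S$,

$$\sqrt t\,(\tilde\theta_t-\theta^*)\xrightarrow{d}\mathcal N(0,\mathcal J_S^{-1}),\qquad\hat C'\hat\Gamma\xrightarrow{p}\mathcal J_S.$$

*Proof:* Let $C=\Omega^+\Gamma$ and $C_2=\Omega^+C$. Since the range of $\Gamma$ lies in that of $\Omega$, we have $\Gamma=\Omega C$ and $C=\Omega C_2$. With $\varepsilon=t^{-1/8}$ and $P=(\hat\Omega+\varepsilon I)^{-1}$,

$$\hat C-C=P(\hat\Gamma-\hat\Omega C)-\varepsilon P\hat\Omega C_2-\varepsilon P(\Omega-\hat\Omega)C_2.$$

Because $\hat\Omega\succeq0$, we have $\|P\|\le1/\varepsilon$ and $\|P\hat\Omega\|\le1$. Lemma 3 therefore gives $\hat C-C=O_p(t^{-1/8})$, so that $\hat C'\hat\Gamma\xrightarrow{p}C'\Gamma=\mathcal J_S\succ0$. When (5) is substituted into (2), the terms in $\hat\theta-\theta^*$ cancel to first order, leaving

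$$\tilde\theta_t-\theta^*=\mathcal J_S^{-1}C'\,\frac1t\sum_{\tau=1}^t\xi_\tau+o_p(t^{-1/2}).\tag{6}$$

The central limit theorem and the identity $C'\Omega C=\mathcal J_S$ finish the proof. ∎

Thus the observer also obtains asymptotically valid confidence regions. The next theorem shows that an observer inside the network can share its gain.

*Theorem 2:* Let $S=N_i\cup\{i\}$. There is an update rule for agent $i$, using only its own likelihoods, its own weights, and the beliefs of $S$, with the following property. If all other agents continue to follow (1), then the mode $\theta^\dagger_{k,t}$ of every agent $k$ satisfies

$$\sqrt t\,(\theta^\dagger_{k,t}-\theta^*)\xrightarrow{d}\mathcal N(0,\mathcal J_S^{-1}).$$

*Proof:* We keep the symbols $\nu$ and $\tilde\theta$ for the undisturbed dynamics driven by the same signals. For $t\ge2$, let $T(t)$ be the largest perfect square less than $t$. Set $\eta_t=\tilde\theta_{T(t)}$ if this vector has norm at most $T(t)$, and set $\eta_t=0$ otherwise or if $t\le1$. Define

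$$q_t(\theta)=-\tfrac12t^2\|\theta-\eta_t\|^2,\qquad\varphi(\theta)=-|\theta_1-c|,$$

where the hyperplane $\{\theta_1=c\}$ meets $\Theta$. At time $t$, agent $i$ performs its usual update and adds $q_t-q_{t-1}$ to its log-belief. At time $1$ it also adds $\varphi$. These functions are concave and bounded above, so normalizability is preserved. By linearity, the resulting log-beliefs are

$$\nu^\dagger_{k,t}=\nu_{k,t}+[W^{t-1}]_{ki}\,\varphi+Q_{k,t},\qquad Q_{k,t}=\sum_{\tau=1}^t[W^{t-\tau}]_{ki}(q_\tau-q_{\tau-1}).$$

We first check that the rule can be implemented. Only the term in $\varphi$ fails to be differentiable, so the jump in the derivative of $\nu^\dagger_{k,s}$ across the hyperplane reveals $[W^{s-1}]_{ki}$. At time $t$, agent $i$ can therefore subtract its own additions and recover $\nu_{k,s}$ for all $k\in S$ and $s<t$. These determine $\eta_t$.

Now fix any $k\in N$. Summation by parts gives $Q_{k,t}=\sum_{s=0}^{t-1}\delta_sq_{t-s}$, where $\delta_0=[I]_{ki}$ and $\delta_s=[W^s-W^{s-1}]_{ki}$. The $\delta_s$ decay geometrically and sum to $z_i$. Hence $Q_{k,t}$ has Hessian $-\alpha_tI$ with $\alpha_t/t^2\to z_i>0$, and

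$$\nabla Q_{k,t}(\eta_t)=\sum_{s=0}^{t-1}\delta_s(t-s)^2(\eta_{t-s}-\eta_t).$$

The terms with $s>t^{1/4}$ contribute $o(1)$, because $\|\eta_\tau\|\le\tau$. For $s\le t^{1/4}$ and large $t$, the number $T(t-s)$ is either $T(t)$ or the preceding square. The ratio of these two squares tends to one, so (6) gives $\eta_{t-s}-\eta_t=o_p(t^{-1/2})$ uniformly over such $s$. Thus $\nabla Q_{k,t}(\eta_t)=o_p(t^{3/2})$.

By (A3) and (A4), $\nabla\nu_{k,t}(\eta_t)=O_p(t)$. Hence the $\alpha_t$-strongly concave function $\nu^\dagger_{k,t}$ has a supergradient $g_t=o_p(t^{3/2})$ at $\eta_t$. With probability tending to one, it has a unique maximizer within distance $2\|g_t\|/\alpha_t=o_p(t^{-1/2})$ of $\eta_t$. Since $T(t)/t\to1$, Theorem 1 gives the result. ∎

The kink $\varphi$ lets the agent measure its own echo, and it relies on beliefs being transmitted exactly, as they are in [1]. An agent who knows $W$ can omit it. The theorem concerns the modes only: the modified beliefs are more concentrated than the data warrant.

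## IV. An Information Bound

The estimator (2) uses only a few summaries of the observed history. We now show that, for given weights and Fisher matrices, no other use of the history can guarantee more.

Consider the linear Gaussian model with $\Theta=\mathbb R^d$ and $s_t^j\sim\mathcal N(A_j\theta,I)$, whose Fisher matrices are the given $\mathcal I_j$. Let the priors be Gaussian with identity covariance, and let their means be the rows of $x_0\in\mathbb R^{n\times d}$. Each log-belief then has a deterministic quadratic part. Its linear coefficient is the corresponding row of

$$x_t=Wx_{t-1}+\Lambda(s_t).\tag{7}$$

Observing the beliefs of $S$ is thus the same as observing the rows $(x_t)_S$.

The following lemma constructs perturbations of (7) that cannot be seen from $S$.

*Lemma 4:* There are matrices $Y_\tau(h)\in\mathbb R^{n\times d}$, $\tau\ge0$, and vectors $v_\tau(h)\in\mathbb R^R$, $\tau\ge1$, all linear in $h\in\mathbb R^d$, such that

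$$(Y_\tau)_S=0,\qquad Y_\tau=WY_{\tau-1}+\Lambda(v_\tau),$$

and $v_\tau(h)=(I-\Pi)Ah$ for all large $\tau$. Given $A$ and $S$, for almost every $W$ one can also arrange that $Y_0=0$.

*Theorem 3:* In the Gaussian model, let $T_t$ be any estimator based on the beliefs of $S$ up to time $t$. It may depend on $W$, on $A$, and on given nominal values $\theta^*$ and $x_0^*$. Let $g\ge0$ be a continuous loss whose sublevel sets are convex and symmetric about the origin.

(a) For every $W\in\mathcal W$,

$$\lim_{H\to\infty}\liminf_{t\to\infty}\ \sup\ \mathbb E_{\theta,x_0}\,g\big(\sqrt t(T_t-\theta)\big)\ \ge\ \mathbb E\,g\big(\mathcal N(0,\mathcal J_S^{-1})\big),$$

where the supremum is over $\|\theta-\theta^*\|\le H/\sqrt t$ and $\|x_0-x_0^*\|\le H/\sqrt t$.

(b) Given $A$ and $S$, for almost every $W$ the same bound holds with $x_0=x_0^*$ fixed.

*Proof:* Take $\theta=\theta^*+h/\sqrt t$ and $x_0=x_0^*+Y_0(h)/\sqrt t$, with $Y_0=0$ in case (b). Put

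$$\bar s_\tau=s_\tau-v_\tau(h)/\sqrt t,\qquad\bar x_\tau=x_\tau-Y_\tau(h)/\sqrt t.$$

By Lemma 4, $\bar x_0=x_0^*$, the pair $(\bar x,\bar s)$ satisfies (7), and $(\bar x_\tau)_S=(x_\tau)_S$. The observed history is therefore a function of $\bar s_1,\dots,\bar s_t$, and this function does not depend on $h$.

The $\bar s_\tau$ are independent Gaussian vectors with identity covariance and means $A\theta^*+(Ah-v_\tau(h))/\sqrt t$. Moreover,

$$\frac1t\sum_{\tau=1}^t\|Ah-v_\tau(h)\|^2\longrightarrow\|\Pi Ah\|^2=h'\mathcal J_Sh.$$

They thus form a locally asymptotically normal experiment in $h$ with information $\mathcal J_S$. The Hájek–Le Cam theorem [17, Theorem 3.11.5] states that, in such an experiment, every sequence of estimators $\hat h_t$ satisfies

$$\lim_{H\to\infty}\liminf_{t\to\infty}\sup_{\|h\|\le H}\mathbb E_h\,g(\hat h_t-h)\ge\mathbb E\,g\big(\mathcal N(0,\mathcal J_S^{-1})\big).$$

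Apply this to $\hat h_t=\sqrt t(T_t-\theta^*)$, noting that $\|Y_0(h)\|=O(\|h\|)$. ∎

In the Gaussian model the law of the scores does not depend on the parameter. The estimates of Lemma 3 are then uniform over bounded sets of $(\theta,x_0)$, so (2) attains the bound for every bounded $g$.

The bound also applies, with $S=N_i\cup\{i\}$, to an agent $i$ who departs from (1) in any way. By linearity, everything such an agent hears can be simulated from $W$ and the undisturbed history of $S$. In this sense, no rule for a single agent improves on the common covariance in Theorem 2.

## V. Full Efficiency and Network Topology

We now ask when $\mathcal J_S=\mathcal I_c$. Let $\bar U$ be $U$ with a row of ones appended, and let $\bar M$ have columns $\bar u_{j(e)}\otimes a_e$. Equivalently, $\bar M$ is $M$ with the rows of $A'$ appended. Since $\mathcal I_c-\mathcal J_S=A'(I-\Pi)A$,

$$\operatorname{rank}(\mathcal I_c-\mathcal J_S)=\operatorname{rank}\bar M-\operatorname{rank}M.\tag{8}$$

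Call agent $k$ *balanced* if $\sum_jw_{jk}=1$. The efficiency theorem of [1] assumes that every agent is balanced. For our observer, only the unobserved agents need to be.

*Theorem 4:* If every agent outside $S$ is balanced, then $\mathcal J_S=\mathcal I_c$. If every $\mathcal I_j$ is nonsingular, the converse also holds.

*Proof:* By (8), $\mathcal J_S=\mathcal I_c$ if and only if $A'v=0$ for all $v\in\ker M$. For $v$ and $Y$ as in (4), with $Y_k$ denoting row $k$,

$$v'A=\mathbf 1'\Lambda(v)=\mathbf 1'LY=\sum_{k\notin S}\Big(1-\sum_jw_{jk}\Big)Y_k.$$

This proves the first claim. If every $\mathcal I_j$ is nonsingular, then $\Lambda$ is onto, so every $Y$ with $Y_S=0$ occurs in (4). Each coefficient in the sum must then vanish. ∎

The gain can be large. Place $n\ge3$ agents with a common information matrix $\mathcal I\succ0$ on a ring, with $w_{j,j+1}=\frac12$ and $w_{j,j-1}=w_{jj}=\frac14$. These weights are doubly stochastic. Now let a single link fail: agent $n$ stops hearing agent $1$, and moves that weight to itself. Direct substitution shows that $z_j$ becomes proportional to $2^j-1$. Since $\sum_{l<j}z_l\le z_j$, we get $1=(\sum_jz_j)^2\le3\sum_jz_j^2$, and so $\mathrm{Avar}\succeq(3\mathcal I)^{-1}$. The consensus is worth at most three agents' data.

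Yet only agents $1$ and $n$ are unbalanced, and agent $1$ still hears agent $n$. By Theorems 2 and 4, agent $1$ alone can restore the covariance $(n\mathcal I)^{-1}$ for everyone, without knowing that a link has failed.

Under generic weights no agent is balanced, but local identification problems can still make full efficiency possible. For $X\subseteq N$, let $\kappa(X)$ be the largest number of vertex-disjoint directed paths from $X$ to $S$, with paths of length zero allowed. Define

$$\Delta=\max_{X\subseteq N}\Big\{\sum_{j\in X}r_j-d\,\kappa(X)\Big\}\ \ge0.$$

By the max-flow min-cut theorem, $R-\Delta$ is the largest flow that can reach $S$ when agent $j$ supplies at most $r_j$ units and every vertex has capacity $d$.

We need two facts about generic ranks. A subscript $X$ selects columns.

*Lemma 5:* For almost every $W\in\mathcal W$ and all $X\subseteq N$,

$$\operatorname{rank}U_X=\kappa(X),\qquad\operatorname{rank}\bar U_X=\min\{|X|,\kappa(X)+1\}.$$

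*Lemma 6:* Given vectors $x_1,\dots,x_R$, let $\pi_p(x)$ be the largest number of them that can be split into $p$ linearly independent families. Then

$$\pi_p(x)=R-\max_{E\subseteq\{1,\dots,R\}}\big\{|E|-p\operatorname{rank}(x_e)_{e\in E}\big\}.$$

For $y_1,\dots,y_R\in\mathbb R^p$, the vectors $x_e\otimes y_e$ have rank at most $\pi_p(x)$, with equality for almost every choice of the $y_e$.

The main result of this section follows from these lemmas.

*Theorem 5:* Fix $G$, $S$, and ranks $0\le r_j\le d$ with $R\ge d$. For almost every $(W,A)\in\mathcal W\times\mathbb R^{R\times d}$,

$$\operatorname{rank}(\mathcal I_c-\mathcal J_S)=\min\{d,\Delta\}.$$

In particular, for such $(W,A)$, the estimator (2) is fully efficient if and only if $\sum_{j\in X}r_j\le d\,\kappa(X)$ for all $X\subseteq N$.

*Proof:* Fix $W$ as in Lemma 5. Apply Lemma 6 with $p=d$, $y_e=a_e$, and $x_e=u_{j(e)}$. Adding to $E$ a measurement whose owner is already represented does not change the rank. The maximum may therefore be taken over sets consisting of all the measurements of some group $X$ of agents, and including in $X$ an agent with $r_j=0$ never increases the value. Thus, for almost every $A$, $\operatorname{rank}M=R-\Delta$.

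The same argument with $x_e=\bar u_{j(e)}$ gives

$$\operatorname{rank}\bar M=R-\max_X\Big\{\sum_{j\in X}r_j-d\min\{|X|,\kappa(X)+1\}\Big\}=R-\max\{0,\Delta-d\},$$

where the last step uses $r_j\le d$. The claim follows from (8) and Fubini's theorem. ∎

For a single observed agent, $\Delta=R-d$. The mode is therefore generically efficient only when the network has no redundant measurement. For comparison, suppose that $G$ is *$k$-connected*: $n>k$, and $G$ remains strongly connected after the removal of fewer than $k$ vertices. Menger's theorem gives $\kappa(X)\ge\min\{|X|,k\}$ whenever $|S|\ge k$, so that $\Delta=0$ if $R\le kd$. Generically, then, *every* agent of a $k$-connected network with $R\le kd$ reaches centralized efficiency from the beliefs that it already hears.

Measurements are often structured rather than generic. When each agent has at most one measurement and the network is sufficiently connected, genericity of $A$ can be dropped.

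*Theorem 6:* Suppose that $r_j\le1$ for all $j$, and fix any nonzero measurements $a_e$ spanning $\mathbb R^d$. Let $G$ be $m$-connected, and let $S$ be any set of $m$ agents. For almost every $W\in\mathcal W$,

$$\operatorname{rank}(\mathcal I_c-\mathcal J_S)=\pi_{m+1}(a)-\pi_m(a).$$

For such $W$, full efficiency holds if and only if the measurements can be split into $m$ linearly independent families.

*Proof:* Fix $W$ as in Lemma 5. We claim that every $m\times n$ matrix $V$ close enough to $U$ has the same row space as $U(\tilde W)$ for some $\tilde W\in\mathcal W$.

For $j\notin S$, let $O_j$ be the set of agents who hear $j$. Connectivity gives $|O_j|\ge m$ and $\kappa(O_j)=m$, so the columns of $U_{O_j}$ span $\mathbb R^m$. By (3), $U$ annihilates column $j$ of $L$. We can therefore slightly change the entries $L_{lj}$, for $l\in O_j$ and $j\notin S$, to obtain a matrix $\tilde L$ whose columns outside $S$ are annihilated by $V$.

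It remains to restore the row sums. Let $f=1$ on $S$ and $(\tilde Lf)_j=0$ for $j\notin S$. Since $L_{S^cS^c}$ is invertible and $L\mathbf 1=0$, this defines a vector $f$ close to $\mathbf 1$. Adjust the diagonal entries $\tilde L_{kk}$, $k\in S$, so that $\tilde Lf=0$. Then $\tilde W=I-\tilde L\operatorname{diag}(f)$ is close to $W$ and lies in $\mathcal W$. By (3), $\ker U(\tilde W)\subseteq\ker V$. Both spaces have dimension $n-m$, which proves the claim.

Apply Lemma 6 with $x_e=a_e$. Distinct measurements have distinct owners, so for almost every $V$ near $U$ the matrix $M$ at $\tilde W$ has rank $\pi_m(a)$. Likewise, $\bar M$ has rank $\pi_{m+1}(a)$, since rescaling each $y_e\in\mathbb R^{m+1}$ to have last coordinate one does not change the rank. These are the largest possible ranks. As $U$ is rational in $W$, they are attained for almost every $W$, and (8) gives the formula.

Finally, $\pi_{m+1}(a)=\pi_m(a)$ if and only if $\pi_m(a)=R$, because an unused measurement can form a family by itself. ∎

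For example, suppose that the parameter assigns a value to each vertex of a connected simple planar graph, with one value fixed at zero, and that each edge's difference is measured by a different agent. Independent families of measurements are forests, and a simple planar graph splits into three forests [18]. On any 3-connected communication network with generic weights, the beliefs of any three agents therefore suffice for centralized efficiency, however large the network is.

## VI. Conclusions

We studied what can be learned from the histories of geometrically averaged beliefs. Accumulated disagreement yields an estimator with covariance $\mathcal J_S^{-1}$ that needs no knowledge of the network, and one agent can transmit this precision to all the others. The covariance is optimal in linear Gaussian models, under the conditions of Theorem 3. It equals the centralized covariance when the unobserved agents are balanced and, for generic weights and information matrices, exactly when all measurements can be routed to the observer through vertices of capacity $d$.

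The lower bound shows that $\mathcal J_S$ is the most that can be guaranteed from the weights and Fisher matrices. We do not claim that it is optimal within each non-Gaussian family, where an observer who knows the family may extract more.

## Appendix: Omitted Proofs

*Proof of Lemma 1:* From (1), $\nu_t=\sum_{\tau=0}^tW^{t-\tau}\psi_\tau$. Writing $\mathbf e_k$ for the coordinate vectors, row $i$ of $U_s$ is therefore $\mathbf e_i'W^s$, and row $k\ne i$ is

$$(\mathbf e_k-\mathbf e_i)'\sum_{r=0}^sW^r=(\mathbf e_k-\mathbf e_i)'\sum_{r=0}^s(W^r-\mathbf 1z').$$

These rows converge geometrically to $z'$ and $(\mathbf e_k-\mathbf e_i)'Z$, where $Z=(L+\mathbf 1z')^{-1}-\mathbf 1z'$. Both $z$ and $Z$ are rational in $W$.

Since $ZL=I-\mathbf 1z'$, we have $(ULy)_i=0$ and $(ULy)_k=y_k-y_i$. Thus $ULy=0$ whenever $y_S=0$. Conversely, if $Ux=0$, then $z'x=0$, so $x=Ly$ for some $y$. Adding a multiple of $\mathbf 1$, we may take $y_i=0$, and then $y_k=(Ux)_k=0$ for the other $k\in S$. This proves (3). As $L$ is injective on $\{y:y_S=0\}$, the kernel has dimension $n-m$. ∎

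*Proof of Lemma 2:* We have $\mathcal J_S=A'M'(MM')^+MA=A'\Pi A$. The entries of $Mv=\sum_ju_j\otimes A_j'v_j$ are those of $U\Lambda(v)$, so (4) follows by applying (3) to each column of $\Lambda(v)$. The space (4) does not involve $i$, and it shrinks as $S$ grows. For $S=\{i\}$ we have $u_j=z_j$, which gives $\mathcal J_{\{i\}}=\mathrm{Avar}^{-1}$. Finally, $\Pi\preceq I$. ∎

*Proof of Lemma 3:* By Lemma 1, (A2), and (A3),

$$\nabla F_t(\theta^*)=\sum_{\tau=1}^t\xi_\tau+\epsilon_t,\qquad\sup_t\mathbb E\|\epsilon_t\|^2<\infty,\tag{9}$$

and $\nabla^2F_t(\theta^*)+t\Gamma=O_p(\sqrt t)$. With $F_{-1}=0$ and $U_{-1}=0$, the increment

$$f_t=F_t-F_{t-1}=\sum_{\tau=0}^t(U_{t-\tau}-U_{t-\tau-1})\psi_\tau$$

has absolutely summable coefficients. By (A3) and (A4), there are thus random variables $H_t$ with $\sup_t\mathbb EH_t^2<\infty$ such that, on $\mathcal B$,

$$\|\nabla^2f_t(\theta)\|\le H_t,\qquad\|\nabla^2f_t(\theta)-\nabla^2f_t(\theta^*)\|\le H_t\|\theta-\theta^*\|.$$

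Summing the second bound over time gives, uniformly on $\mathcal B$,

$$\|\nabla^2F_t(\theta)+t\Gamma\|\le O_p(\sqrt t)+O_p(t)\,\|\theta-\theta^*\|.\tag{10}$$

Block $i$ of $\Gamma$ is $\sum_jz_j\mathcal I_j\succ0$. Hence, for some $c>0$ and with probability tending to one, $\nu_{i,t}$ is $ct$-strongly concave on the ball of radius $t^{-1/4}$ around $\theta^*$. Its gradient at the center is $O_p(\sqrt t)$ by (9). It therefore has a strict local maximum within $O_p(t^{-1/2})$ of $\theta^*$, which by concavity is the unique global maximum. The claim about $\hat\Gamma$ now follows from (10), and (5) follows from (9) by integrating the Hessian along the segment from $\theta^*$ to $\hat\theta$.

For $\hat\Omega$, let $D_l^\circ$ and $H_l^\circ$ be the sums of $\xi_\tau$ and $H_\tau$ over $(l-1)b<\tau\le lb$. When $\hat\theta\in\mathcal B$,

$$\|D_l-D_l^\circ\|\le\|\epsilon_{lb}\|+\|\epsilon_{(l-1)b}\|+H_l^\circ\|\hat\theta-\theta^*\|.$$

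Thus $\sum_l\|D_l-D_l^\circ\|^2=O_p(b)+O_p(b^3/t)=O_p(b)$, while $\sum_l\|D_l^\circ\|^2=O_p(b^2)$. By the Cauchy–Schwarz inequality, replacing $D_l$ with $D_l^\circ$ changes $\hat\Omega$ by $O_p(b^{-1/2})$. The $b$ matrices $D_l^\circ(D_l^\circ)'/b$ are i.i.d. with mean $\Omega$, and by (A3) their second moments are bounded uniformly in $b$. Their average is $\Omega+O_p(b^{-1/2})$, as required. ∎

*Proof of Lemma 4:* The vector $v(h)=(I-\Pi)Ah$ lies in $\ker M$. By (4), $\Lambda(v(h))=LY(h)$ for a unique $Y(h)$ vanishing on $S$, and this matrix is linear in $h$. The constant sequences $Y_\tau=Y(h)$ and $v_\tau=v(h)$ prove the first claim.

For the second, let $\mathcal Y=\{Y:Y_S=0\}$ and let $\mathcal V$ be the range of $\Lambda$. Both spaces are preserved by rescaling rows. Consider the linear maps

$$P_W(\zeta):\mathcal Y\to\mathbb R^{n\times d}/\mathcal V,\qquad Y\mapsto(I-\zeta W)Y+\mathcal V.$$

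Almost every $W$ maximizes $\operatorname{rank}P_W(1)$ over $\mathcal W$. Fix such a $W$, and fix $\zeta\in(0,1)$. Let $f_j=\mathbb E\zeta^{\sigma_j}>0$, where $\sigma_j$ is the hitting time of $S$ for the Markov chain $W$ started at $j$. Then $f_j=\zeta(Wf)_j$ for $j\notin S$. The weights $\tilde w_{jk}=w_{jk}f_k/(Wf)_j$ define an element of $\mathcal W$, and a row-by-row check gives

$$(I-\zeta W)\operatorname{diag}(f)\,Y=\zeta\operatorname{diag}(Wf)(I-\tilde W)Y\qquad(Y\in\mathcal Y).$$

Therefore $\operatorname{rank}P_W(\zeta)=\operatorname{rank}P_{\tilde W}(1)\le\operatorname{rank}P_W(1)$. Since this holds for all $\zeta\in(0,1)$, the rank of $P_W$ over the field $\mathbb R(\zeta)$ equals its rank at $\zeta=1$.

Apply Cramer's rule to a maximal minor that is nonzero at $1$. It shows that $Y(h)\in\ker P_W(1)$ equals $p(1)$ for a $\mathcal Y$-valued polynomial $p(\zeta)=\sum_sp_s\zeta^s$, linear in $h$, with $P_W(\zeta)p(\zeta)\equiv0$. Comparing coefficients gives $p_s-Wp_{s-1}\in\mathcal V$, where $p_{-1}=0$.

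Set $Y_\tau=\sum_{s<\tau}p_s$. Then $Y_0=0$ and $Y_\tau-WY_{\tau-1}\in\mathcal V$. For large $\tau$ this difference is $LY(h)$, and we take $v_\tau=v(h)$. For the remaining $\tau$, take $v_\tau$ to be its least-norm preimage under $\Lambda$. ∎

*Proof of Lemma 5:* It is enough to treat one nonempty $X$. By Menger's theorem, some set $\mathcal C$ of $\kappa(X)$ vertices meets every path from $X$ to $S$. Let $\mathcal D$ be the set of vertices reachable from $X$ by paths that avoid $\mathcal C$. Then $\mathcal D$ is disjoint from $S$, and anyone who hears a member of $\mathcal D$ lies in $\mathcal C\cup\mathcal D$. By (3),

$$U_{\mathcal D}L_{\mathcal D\mathcal D}=-U_{\mathcal C}L_{\mathcal C\mathcal D}.$$

Since $L_{\mathcal D\mathcal D}$ is invertible and $X\subseteq\mathcal C\cup\mathcal D$, we obtain $\operatorname{rank}U_X\le\kappa(X)$ for every $W$.

For the reverse inequality, choose $\kappa(X)$ disjoint paths from $X$ to $S$, and let $X_0$ be the set of their starting points. By (3), the columns of $U_{X_0}$ are independent if $L_{X_0^c,S^c}$ has full column rank. The minors of this matrix are polynomials in the edge weights, so it suffices to verify full rank at one point of the closure of $\mathcal W$.

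Let each starting point put all its weight on itself, and each other vertex on a path put all its weight on its predecessor. Let each remaining vertex put all its weight on its predecessor along a shortest route from the union of the paths. If $y_S=0$ and $Ly$ vanishes outside $X_0$, then $y$ is constant along each path. It is therefore zero on the paths, and hence everywhere. This proves the first formula.

For the second, the upper bound is immediate, and only the case $\kappa(X)<|X|$ remains. Take $W$ with $\operatorname{rank}U_X=\kappa(X)$, and choose $\gamma\in(0,1)^n$ such that $\gamma_X'$ is outside the row space of $U_X$. The matrix $\tilde W=I-\operatorname{diag}(\gamma)L$ lies in $\mathcal W$. By (3), $U(\tilde W)$ has the row space of $U\operatorname{diag}(\gamma)^{-1}$, whose restriction to $X$ does not contain $\mathbf 1_X'$. Thus $\bar U_X$ has rank $\kappa(X)+1$ at $\tilde W$, and by rationality at almost every point of $\mathcal W$. ∎

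*Proof of Lemma 6:* The formula for $\pi_p(x)$ is the matroid union theorem of Edmonds and Nash-Williams [19, Section 11.3], applied to $p$ copies of the matroid of the $x_e$. For any $E$, the tensors with $e\in E$ lie in a space of dimension $p\operatorname{rank}(x_e)_{e\in E}$, and the others add at most $R-|E|$ to the rank. This gives the upper bound. It is attained by taking $y_e$ to be the $l$th coordinate vector on the $l$th family of an optimal splitting. A minor of order $\pi_p(x)$ is thus a nonzero polynomial in the $y_e$, and so it is nonzero almost everywhere. ∎
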